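# A short proof of the Arutyunov–Pereira extremum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the second-order necessary conditions of Arutyunov and Pereira. They concern a $C^2$ minimization problem on a vector space, with finitely many equalities and inequalities and a closed set constraint, and they require no constraint qualification. We move a small ball in the space of values of the problem until it touches the attainable set. The normal at the contact point gives at once the multiplier rule, the codimension bound and the inequality along a critical direction. As in the original, the normal cone in the multiplier rule is taken to be closed. An example shows that this cannot be dispensed with in infinite dimension.

## 1. Problem statement

Let $X$ be a real vector space, let $C\subset X$, and let $f:X\to\mathbb R$, $F_1:X\to\mathbb R^{k_1}$, $F_2:X\to\mathbb R^{k_2}$. We study the problem

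$$
(P)\qquad f(x)\to\min,\qquad x\in C,\quad F_1(x)\le 0,\quad F_2(x)=0
$$

in the setting of Arutyunov and Pereira [1]. Write $F=(F_1,F_2)$ and $k=k_1+k_2$.

Let $x_0$ be a feasible point, and let $\mathcal M$ be the family of finite-dimensional subspaces of $X$ that contain $x_0$, directed by inclusion. Give each $M\in\mathcal M$ a Euclidean norm. Our standing assumptions are that, for every $M\in\mathcal M$, the set $C\cap M$ is closed and the restrictions of $f$ and $F$ to $M$ are $C^2$ near $x_0$. The derivatives of these restrictions at $x_0$ fit together into linear and symmetric bilinear maps on $X$. Primes denote derivatives in $x$.

The open sets of the *finite topology* are those that meet every finite-dimensional subspace in an open set. A local minimizer for this topology is therefore a local minimizer in every $M\in\mathcal M$.

**Normals.** A linear functional $\nu$ on $M$ is a *proximal normal* to $C\cap M$ at $z\in C\cap M$ if, for some $\rho>0$,

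$$
\langle \nu,x-z\rangle\le\rho|x-z|^2\quad\text{for all }x\in C\cap M\text{ near }z. \tag{1}
$$

Equivalently, with $\nu$ viewed as a vector, $z$ is a point of $C\cap M$ nearest to $z+t\nu$ for all small $t>0$. Mordukhovich's cone $N^M(x_0,C)$ consists of the limits of proximal normals at points $z\to x_0$; see [7]. In the algebraic dual $X^*$ we take the upper limit of these cones,

$$
N(x_0,C)=\bigcap_{M_0\in\mathcal M}\ \operatorname{cl}\bigcup_{M\in\mathcal M,\ M\supset M_0}\{\ell\in X^*:\ \ell|_M\in N^M(x_0,C)\}, \tag{2}
$$

where the closure refers to pointwise convergence on $X$. This construction is modelled on Ioffe's approximate normal cone [6]. For $\dim X<\infty$ it gives the usual Mordukhovich cone.

In [1] the normal cone is written as the union of all the $N^M(x_0,C)$. It is stated to be closed, and the proof there uses compactness of the resulting multiplier sets. The cone (2) lies in the closure of that union, however normals are extended from $M$ to $X$. So the theorem below implies the theorem of [1] with its cone closed. The union need not be closed by itself, and the Appendix treats what happens if it is left unclosed.

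**Tangents.** A vector $h$ belongs to the contingent cone $T_C(x_0)$ if, for some $M\in\mathcal M$ containing $h$ and some $\varepsilon_n\downarrow0$, the set $C\cap M$ contains points $x_0+\varepsilon_nh+o(\varepsilon_n)$. For $h\in M$, the set $O^2_{C\cap M}(x_0,h)$ consists of those $w\in M$ for which there are $\varepsilon_n\downarrow 0$ and points

$$
x_n=x_0+\varepsilon_nh+\tfrac12\varepsilon_n^2w+o(\varepsilon_n^2)\in C\cap M. \tag{3}
$$

The union of these sets over $M$ is the outer second-order tangent set $O^2_C(x_0,h)$.

**Definition 1.1** ([1]). A subspace $\mathcal I\subset X$ is an *invariant linear subspace* for $C$ if $C+\mathcal I\subset C$.

## 2. Main result

As in [1], we discard inactive inequalities, so that $F_1(x_0)=0$. The critical cone is

$$
\mathcal K(x_0)=\{h\in T_C(x_0):\ f'(x_0)h\le0,\ F_1'(x_0)h\le0,\ F_2'(x_0)h=0\}.
$$

For $\lambda=(\lambda_0,\lambda_1,\lambda_2)\in\mathbb R\times\mathbb R^{k_1}\times\mathbb R^{k_2}$, put

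$$
\mathcal L(x,\lambda)=\lambda_0f(x)+\langle\lambda_1,F_1(x)\rangle+\langle\lambda_2,F_2(x)\rangle .
$$

The set $\Lambda$ of Lagrange multipliers is defined by

$$
-\mathcal L'(x_0,\lambda)\in N(x_0,C),\qquad \lambda_0\ge0,\quad\lambda_1\ge0,\quad|\lambda|=1. \tag{4}
$$

Let $\Lambda(x_0,\mathcal I)$ consist of those $\lambda\in\Lambda$ that admit a subspace $\Pi\subset\mathcal I$ with

$$
\operatorname{codim}_{\mathcal I}\Pi\le k,\qquad \Pi\subset\operatorname{Ker}F'(x_0),\qquad \mathcal L''(x_0,\lambda)[\xi,\xi]\ge0\quad\forall\xi\in\Pi. \tag{5}
$$

Finally, $\sigma(\ell,\mathcal T)=\sup_{w\in\mathcal T}\langle\ell,w\rangle$ is the support function of a set $\mathcal T\subset X$.

**Theorem 2.1 (Extremum principle).** *Under the assumptions of Section 1, let $x_0$ be a local minimizer of $(P)$ in the finite topology, and let $\mathcal I$ be an invariant linear subspace for $C$. Then $\Lambda(x_0,\mathcal I)$ is nonempty and compact. Moreover, with $\Lambda_a=\operatorname{conv}\Lambda(x_0,\mathcal I)$,*

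$$
\max_{\lambda\in\Lambda_a}\Big(\mathcal L''(x_0,\lambda)[h,h]-\sigma\big(-\mathcal L'(x_0,\lambda),\mathcal T\big)\Big)\ge0 \tag{6}
$$

*for every $h\in\mathcal K(x_0)$ and every convex set $\mathcal T\subset O^2_C(x_0,h)$.*

**Remark 1.** The theorem is due to Arutyunov and Pereira [1], and the case $C=X$ to Arutyunov [2, 3]. The survey [4] covers the surrounding theory. The proof in [1] is the only proof of the full statement that I know. It first obtains (4) and (5) from a sequence of penalized problems. It then applies this result to a second sequence of constrained problems with an extra variable, whose solutions have to be specially selected. Both passages to the limit invoke a theorem from [3] on upper limits of subspaces of a Banach space. Here one sequence of nearest-point problems replaces both sequences, and no limit of subspaces is taken.

**Remark 2.** Several ingredients are borrowed. Minimizing the distance to an unattainable value is Mordukhovich's method of metric approximations [7]. Touching a closed set by a ball is familiar from Hopf's maximum principle [5], and the geometric fact behind Stage I is closely related to Rockafellar's results on boundaries of closed sets [8]. The quartic term, the exhaustion by finite-dimensional subspaces and the use of separation at the end all occur in [1]. Lemma 3.1 is a variant of the standard description of the index of a quadratic form [3, Ch. 1]. The simplification comes from the path chosen for the ball and from testing (5) on one $(k+1)$-dimensional subspace at a time.

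## 3. Proof of the extremum principle

We first put (5) in a form that passes to limits.

**Lemma 3.1.** *For a subspace $E\subset\mathcal I$ of dimension $k+1$, let*

$$
D(E)=\{\lambda\in\mathbb R^{k+1}:\ \exists\,\xi\in E\setminus\{0\},\ \ F'(x_0)\xi=0,\ \ \mathcal L''(x_0,\lambda)[\xi,\xi]\ge0\}.
$$

*Each $D(E)$ is closed, and $\Lambda(x_0,\mathcal I)=\Lambda\cap\bigcap_E D(E)$. In particular, $\Lambda(x_0,\mathcal I)$ is compact.*

*Proof.* The set $D(E)$ is closed because $\xi$ may be taken on the unit sphere of $E$. The set $\Lambda$ is compact because $N(x_0,C)$ is closed. If $\Pi$ satisfies (5), it meets every $E$ nontrivially, so $\lambda\in D(E)$.

Conversely, let $\lambda$ lie in every $D(E)$. Put $q=\mathcal L''(x_0,\lambda)$ and $Z=\mathcal I\cap\operatorname{Ker}F'(x_0)$, and write $\mathcal I=Z\oplus W$. If $q$ is negative definite on a subspace $U\subset Z$, then $U\oplus W$ contains no $\xi\ne0$ with $F'(x_0)\xi=0$ and $q[\xi,\xi]\ge0$. Hence $\dim(U\oplus W)\le k$.

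Take such a $U$ of largest dimension, and let $\Pi$ be its $q$-orthogonal complement in $Z$. Since $q$ is definite on $U$, we have $Z=U\oplus\Pi$, and so $\operatorname{codim}_{\mathcal I}\Pi\le k$. A vector $\xi\in\Pi$ with $q[\xi,\xi]<0$ could be adjoined to $U$, contrary to maximality. Thus (5) holds. ∎

*Proof of Theorem 2.1.* Fix $h\in\mathcal K(x_0)$. For $w\in X$ put

$$
v(w)=(f,F)''(x_0)[h,h]+(f,F)'(x_0)w\in\mathbb R^{k+1}.
$$

Stages I–III establish the following claim:

$$
\text{for each } w\in O^2_C(x_0,h)\text{ there is }\lambda\in\Lambda(x_0,\mathcal I)\text{ with }\langle\lambda,v(w)\rangle\ge0. \tag{7}
$$

The case $h=w=0$ shows that $\Lambda(x_0,\mathcal I)\neq\emptyset$. Stage IV deduces (6).

**STAGE I. The touching ball.** Fix $w\in O^2_C(x_0,h)$ and a sequence as in (3). Let $M\in\mathcal M$ be any subspace containing $h$, $w$ and this sequence. Choose a closed ball $B\subset M$ centred at $x_0$ such that $f$ and $F$ are $C^2$ near $B$ in $M$, and $x_0$ minimizes $f$ over the feasible points of $B$. Define

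$$
G(x)=\big(f(x)-f(x_0)+|x-x_0|^4,\ F_1(x),\ F_2(x)\big),\qquad x\in M,
$$

$$
Q=\mathbb R_+^{1+k_1}\times\{0\}\subset\mathbb R^{k+1},\qquad S=G(C\cap B)+Q .
$$

The quartic term does not affect the first two derivatives at $x_0$. The set $S$ contains $G(x_0)=0$, and it is closed as the sum of a compact set and a closed set. Minimality of $x_0$ gives

$$
x\in C\cap B,\quad G(x)\in-Q\quad\Longrightarrow\quad x=x_0. \tag{8}
$$

For large $n$, consider the points

$$
a_n=(-\varepsilon_n^3,0,0),\qquad y_n=G(x_n)-\varepsilon_nG'(x_0)h .
$$

We have $a_n\notin S$, since $a_n\in G(x)+Q$ with $x\in C\cap B$ would force $x=x_0$ by (8), and hence $a_n\in Q$. We have $y_n\in S$, since $-G'(x_0)h\in Q$ for critical $h$. By (3) and Taylor's formula,

$$
y_n-a_n=\tfrac12\varepsilon_n^2\,v(w)+o(\varepsilon_n^2). \tag{9}
$$

Put $r_n=\frac12\operatorname{dist}(a_n,S)>0$. Move the centre of a closed ball of radius $r_n$ along the segment from $a_n$ to $y_n$, and stop when the ball first meets $S$. Let $c_n\neq a_n$ be the centre at that moment, and let $s_n\in S$ be a contact point. Then $|s_n-c_n|=\operatorname{dist}(c_n,S)=r_n$, so

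$$
\lambda^n=(s_n-c_n)/r_n
$$

is a unit vector. All earlier centres were farther than $r_n$ from $s_n$. Hence the derivative of $c\mapsto|s_n-c|^2$ at $c_n$ in the direction $y_n-a_n$ is nonpositive, that is,

$$
\langle\lambda^n,y_n-a_n\rangle\ge0 .
$$

Pass to a subsequence along which $\lambda^n$ converges to a unit vector $\lambda^M$. Then (9) gives

$$
\langle\lambda^M,v(w)\rangle\ge0. \tag{10}
$$

**STAGE II. Conditions at the contact point.** Write $s_n=G(z_n)+p_n$ with $z_n\in C\cap B$ and $p_n\in Q$. Since $a_n$, $y_n$ and $r_n$ tend to zero, so does $s_n$. Every cluster point $z$ of $(z_n)$ therefore satisfies $G(z)\in-Q$. By (8), $z_n\to x_0$, and we may assume that $z_n$ is interior to $B$.

The point $s_n$ is nearest to $c_n$ in $S$, and $s_n+Q\subset S$. Hence $\langle\lambda^n,p\rangle\ge0$ for all $p\in Q$, and in the limit

$$
\lambda^M_0\ge0,\qquad\lambda^M_1\ge0. \tag{11}
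$$

Likewise $G(C\cap B)+p_n\subset S$, so $z_n$ minimizes the $C^2$ function

$$
\varphi_n(x)=\frac1{2r_n}\,|G(x)+p_n-c_n|^2
$$

over $C\cap B$. Its derivative at $z_n$ is $\varphi_n'(z_n)=\langle\lambda^n,G'(z_n)\,\cdot\,\rangle$. By Taylor's formula, $\nu=-\varphi_n'(z_n)$ satisfies (1) at $z_n$. Letting $n\to\infty$, we get

$$
-\mathcal L'(x_0,\lambda^M)|_M\in N^M(x_0,C). \tag{12}
$$

For $\xi\in\mathcal I\cap M$, the point $z_n+t\xi$ lies in $C\cap B$ for small $|t|$. The first and second derivatives of $\varphi_n(z_n+t\xi)$ at $t=0$ thus satisfy

$$
\langle\lambda^n,G'(z_n)\xi\rangle=0,\qquad
\langle\lambda^n,G''(z_n)[\xi,\xi]\rangle+\frac1{r_n}|G'(z_n)\xi|^2\ge0 .
$$

Let $E\subset\mathcal I\cap M$ have dimension $k+1$. By the first relation, $G'(z_n)$ maps $E$ into the $k$-dimensional space $(\lambda^n)^\perp$, so it annihilates some unit vector $\xi_n\in E$. By the second, $\langle\lambda^n,G''(z_n)[\xi_n,\xi_n]\rangle\ge0$. A cluster point $\xi$ of $(\xi_n)$ is then a unit vector of $E$ with $G'(x_0)\xi=0$ and $\mathcal L''(x_0,\lambda^M)[\xi,\xi]\ge0$. Thus

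$$
\lambda^M\in D(E)\quad\text{for every }(k+1)\text{-dimensional subspace }E\subset\mathcal I\cap M. \tag{13}
$$

**STAGE III. Exhausting $X$.** The unit vectors $\lambda^M$ are defined for all sufficiently large $M\in\mathcal M$. Let $\lambda$ be a cluster point of this net. (If $\dim X<\infty$, this is just $\lambda^X$.) By (11), (12) and definition (2), $\lambda\in\Lambda$. Each $(k+1)$-dimensional subspace $E\subset\mathcal I$ lies in all sufficiently large $M$, so (13) and Lemma 3.1 give $\lambda\in\Lambda(x_0,\mathcal I)$. Inequality (10) also passes to the limit. This proves (7).

**STAGE IV. Separation.** If $\mathcal T=\emptyset$, the left side of (6) is $+\infty$. Otherwise $V=v(\mathcal T)$ is a nonempty convex subset of $\mathbb R^{k+1}$, and the expression maximized in (6) equals $\inf_{y\in V}\langle\lambda,y\rangle$. It is upper semicontinuous in $\lambda$, so it attains its maximum on the compact set $\Lambda_a$. It remains to show that $\Lambda_a$ meets the closed convex cone

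$$
V^+=\{\mu:\ \langle\mu,y\rangle\ge0\ \ \forall y\in V\}.
$$

Suppose it does not. Strict separation gives a vector $u$ with $\langle\lambda,u\rangle<0$ on $\Lambda_a$ and $\langle\mu,u\rangle\ge0$ on $V^+$. By the bipolar theorem and the convexity of $V$, the vector $u$ is a limit of vectors $t\,v(w)$ with $t>0$ and $w\in\mathcal T$. Since $\Lambda_a$ is compact, one such $w$ satisfies $\langle\lambda,v(w)\rangle<0$ for all $\lambda\in\Lambda_a$. This contradicts (7). ∎

## 4. Appendix

This section is not used in the proof above. It explains the role of closedness of the normal cone. Consider the unclosed union

$$
N_0=\{\ell\in X^*:\ \ell|_M\in N^M(x_0,C)\text{ for some }M\in\mathcal M\}.
$$

**Proposition A.** *Keep the hypotheses of Theorem 2.1, but replace $N(x_0,C)$ by $N_0$ in (4).*

*(i) The set $\Lambda(x_0,\mathcal I)$ is still nonempty. If the convex set $\mathcal T$ lies in $O^2_{C\cap M_0}(x_0,h)$ for a single $M_0\in\mathcal M$, then some $\lambda\in\Lambda_a$ still makes the expression in (6) nonnegative.*

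*(ii) For a general convex set $\mathcal T\subset O^2_C(x_0,h)$, inequality (6) can fail.*

*Proof.* (i) Apply Theorem 2.1 to the restriction of $(P)$ to $X_0=M_0+\mathcal I$. For nonemptiness alone, any $M_0\in\mathcal M$ will do. It suffices to show that every functional in the cone (2) of the restricted problem restricts to an element of $N^{M_0}(x_0,C)$.

Each $M\in\mathcal M$ with $M_0\subset M\subset X_0$ has the form $M_0\oplus E$ with $E\subset\mathcal I$. Let $\pi:M\to M_0$ be the projection along $E$. Since $C$ is invariant under translations from $E$, inequality (1) shows that a proximal normal to $C\cap M$ at $z$ restricts to a proximal normal to $C\cap M_0$ at $\pi z$. Hence $\ell|_M\in N^M(x_0,C)$ implies $\ell|_{M_0}\in N^{M_0}(x_0,C)$. The latter condition is preserved under pointwise limits, which proves (i).

(ii) Let $X$ be the space of finitely supported real sequences, with standard basis $e_1,e_2,\dots$. Put

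$$
\alpha(u)=\sum_j u_j,\qquad \beta(u)=\sum_j j\,u_j,
$$

$$
H=\{u:\alpha(u)\ge\beta(u)\},\qquad X_+=\{u:u_j\ge0\ \ \forall j\}.
$$

Take $k_1=0$, $k_2=1$, $\mathcal I=\{0\}$, and

$$
x_0=-e_2,\qquad C=x_0+(H\cup X_+),\qquad f(x)=\alpha(x-x_0),\qquad F_2(x)=\beta(x-x_0).
$$

Every finite-dimensional section of $C$ is closed. If $u\in H\cup X_+$ and $\beta(u)=0$, then $\alpha(u)\ge0$, so $x_0$ is a global minimizer. Choose $h=0$ and $\mathcal T=X_+\subset O^2_C(x_0,0)$.

Let $M\in\mathcal M$, and let $\nu$ be a proximal normal to $C\cap M$ at $x_0+u$. If $u\in H$, then $u+tx_0\in H\cap M$ for $t\ge0$, so $\langle\nu,x_0\rangle\le0$. Otherwise $u\in X_+\setminus\{0\}$, and moving along the ray through $u$ gives $\langle\nu,u/|u|\rangle=0$. Passing to limits in $M$, we find that every $\nu\in N_0$ either satisfies $\langle\nu,x_0\rangle\le0$ or vanishes at a nonzero point of $X_+$.

If $\lambda_0,\lambda_2\ge0$ are not both zero, the functional $-\mathcal L'(x_0,\lambda)=-\lambda_0\alpha-\lambda_2\beta$ has neither property. Thus every multiplier has $\lambda_2<0$, and so does every $\lambda\in\Lambda_a$. For such $\lambda$,

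$$
\sigma\big(-\mathcal L'(x_0,\lambda),X_+\big)\ge\sup_j\,(-\lambda_0-j\lambda_2)=+\infty .
$$

The left side of (6) is therefore $-\infty$. ∎

## References

[1] A. V. Arutyunov and F. L. Pereira, Second-order necessary optimality conditions for problems without a priori normality assumptions, *Math. Oper. Res.* 31 (2006), 1–12. Comments above on its definitions and proof refer to the four-section version of the text, in which the extremum principle is Theorem 1.1.

[2] A. V. Arutyunov, Second-order conditions in extremal problems. The abnormal points, *Trans. Amer. Math. Soc.* 350 (1998), 4341–4365.

[3] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

[4] A. V. Arutyunov, Smooth abnormal problems in extremum theory and analysis, *Russian Math. Surveys* 67 (2012), 403–457.

[5] E. Hopf, Elementare Bemerkungen über die Lösungen partieller Differentialgleichungen zweiter Ordnung vom elliptischen Typus, *Sitzungsber. Preuss. Akad. Wiss.* 19 (1927), 147–152.

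[6] A. D. Ioffe, Approximate subdifferentials and applications II, *Mathematika* 33 (1986), 111–128.

[7] B. S. Mordukhovich, Maximum principle in the problem of time optimal response with nonsmooth constraints, *J. Appl. Math. Mech.* 40 (1976), 960–969.

[8] R. T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, *Nonlinear Anal.* 3 (1979), 145–154.
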